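# Zeta-Functions as Gales

Claude

*Autonomous unpublished manuscript*

### Abstract

A set $A$ of positive integers has a zeta-function $\zeta_A(s)=\sum_{n\in A}n^{-s}$, and the abscissa of convergence of this series is its *zeta-dimension* $\mathrm{Dim}_\zeta(A)$. Doty, Gu, Lutz, Mayordomo, and Moser proved that $\mathrm{Dim}_\zeta(A)$ is the infimum of those $s$ for which some $s$-gale has value at least $1$ at the binary expansion of every element of $A$.

This paper gives a proof of their theorem, for all $A$, that takes a few lines in each direction. When $\zeta_A(s)$ converges, its rescaled subseries already form the required gale. Conversely, one application of the gale condition bounds $\zeta_A(t)$ for every $t>s$. We also give a short proof of their theorem on pointwise sums and products of nonempty sets of positive integers.

## 1 Introduction

The size of a set can often be measured by how well one can gamble on its members. Lutz [9] made this precise for Hausdorff dimension by means of *gales*, betting strategies whose payoffs are governed by a parameter $s$. Athreya, Hitchcock, Lutz, and Mayordomo [1] did the same for packing dimension.

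For sets of integers there is a much older measure of size, the abscissa of convergence of a Dirichlet series, which Cahen [2] expressed as a growth rate in 1894. Doty, Gu, Lutz, Mayordomo, and Moser [5] developed this quantity as a discrete fractal dimension under the name *zeta-dimension*. It has since been used to bound the finite-state dimensions of Copeland-Erdős sequences [7, 3]. The result that [5] singles out as most significant is a characterization of zeta-dimension by gales.

The proof in [5] treats integers in groups, according to their lengths in binary. In one direction, it bounds the size of each group, builds a martingale for each group, mixes these martingales with weights $1/k^2$, and rescales the mixture by two auxiliary constants. In the other direction, it proves a Kraft inequality for each length and then sums over lengths. Closely related arguments were given earlier by Hitchcock [8] and Fenner [6] for constructive dimension.

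Our purpose is to show that the grouping is unnecessary in both directions. The gale can be read directly from the series $\zeta_A(s)$, and the converse follows by pairing $2n$ with $2n+1$. The proof uses no counting estimate, no Kraft inequality, and no auxiliary gales. The characterization itself is due to [5], and our contribution is the simpler argument.

Section 2 fixes the definitions. Section 3 states the characterization, exhibits the gale, and compares the argument with earlier ones. Section 4, which is independent of section 3, treats the theorem of [5] on pointwise sums and products. Complete proofs are in the appendices, and they rely on no outside results.

We write $\mathbb N=\{0,1,2,\dots\}$ and $\mathbb Z^+=\{1,2,\dots\}$. The exponents $s$ and $t$ always range over $[0,\infty)$.

## 2 Zeta-Dimension in $\mathbb Z^+$

For $A\subseteq\mathbb Z^+$, put

$$\zeta_A(s)=\sum_{n\in A}n^{-s}\in[0,\infty],\qquad \mathrm{Dim}_\zeta(A)=\inf\{s\mid \zeta_A(s)<\infty\}.\tag{2.1}$$

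The function $\zeta_A$ is nonincreasing, so it is finite for $s>\mathrm{Dim}_\zeta(A)$ and infinite for $s<\mathrm{Dim}_\zeta(A)$. If $A$ and $B$ are disjoint, then $\zeta_{A\cup B}=\zeta_A+\zeta_B$.

Let $\langle n\rangle$ denote the binary expansion of $n\in\mathbb Z^+$, without leading zeroes, and let $|w|$ denote the length of a string $w$. Then

$$n<2^{|\langle n\rangle|},\qquad \langle 2n\rangle=\langle n\rangle0,\qquad \langle 2n+1\rangle=\langle n\rangle1.\tag{2.2}$$

## 3 Zeta-Dimension and Gales

**Definition** ([9, 5]). A function $d:\{0,1\}^*\to[0,\infty)$ is an *$s$-gale* if

$$d(w0)+d(w1)=2^s\,d(w)\tag{3.1}$$

for every string $w$. It is an *$s$-supergale* if (3.1) holds with $\le$ in place of $=$. It *succeeds* on $n\in\mathbb Z^+$ if $d(\langle n\rangle)\ge1$.

**Theorem 3.1** (gale characterization of zeta-dimension – Doty, Gu, Lutz, Mayordomo, and Moser [5]). *Every set $A\subseteq\mathbb Z^+$ satisfies*

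$$\mathrm{Dim}_\zeta(A)=\inf\{s\mid\text{some $s$-gale succeeds on all }n\in A\}.$$

*The same formula holds with supergales in place of gales.*

The idea is to follow each binary expansion by infinitely many zeroes. For $w\in\{0,1\}^*$, let

$$A_w=\{n\in A\mid w\text{ is a prefix of }\langle n\rangle000\cdots\}.$$

No integer ever runs out of digits, so $A_w$ is always the disjoint union of $A_{w0}$ and $A_{w1}$. The gale condition then becomes the additivity of zeta-functions. We prove Theorem 3.1 in the following explicit form.

**Theorem 3.2.** *Let $A\subseteq\mathbb Z^+$ and $s\ge0$.*

1. *If $\zeta_A(s)<\infty$, then*
$$d(w)=2^{s|w|}\,\zeta_{A_w}(s)\tag{3.2}$$
*defines an $s$-gale that succeeds on all $n\in A$.*

2. *If an $s$-supergale $d$ succeeds on all $n\in A$, then, for every $t>s$,*
$$\zeta_A(t)\le\frac{d(\langle1\rangle)}{1-2^{s-t}}.\tag{3.3}$$

**Example 3.3** (powers of 2). Let $A=\{1,2,4,\dots\}$. All its elements are padded to the same sequence $1000\cdots$. For $s>0$, the gale (3.2) equals $2^{s|w|}/(1-2^{-s})$ on the prefixes of this sequence and vanishes elsewhere.

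The function that is $1$ on these prefixes and $0$ elsewhere is a $0$-gale that also succeeds on all of $A$. For this gale, (3.3) is an equality for every $t>0$, while $\zeta_A(0)=\infty$. Thus the bound is sharp, and convergence can fail at $t=s$.

The closest precedent for part 1 is due to Fenner [6, proof of Theorem 3.2], who adapted a construction of Schnorr [11]. For a set $U$ of strings and $s>0$ with $\sum_{u\in U}2^{-s|u|}<\infty$, he uses the $s$-gale

$$w\longmapsto\sum_{v\,:\,wv\in U}2^{-s|v|}\;+\sum_{\substack{u\in U\\ u\text{ a proper prefix of }w}}2^{(s-1)(|w|-|u|)}.$$

He does not discuss zeta-dimension, but taking $U=\{\langle n\rangle\mid n\in A\}$ would give another gale that succeeds on $A$. His verification treats prefix-free sets by cases and then partitions $U$ into infinitely many prefix-free sets. Hitchcock [8, proof of Theorem 4.1] instead adds up one gale for each length, each defined by cases.

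In these constructions, and in that of [5], the money reserved for a string is divided evenly among its extensions once the string has been read. In (3.2), the money reserved for $n$ stays on a single infinite sequence, and this is what removes the cases. That a rescaled finite measure is a gale is standard; see [9]. Weighting point masses by the terms of a Dirichlet series is also an old device, familiar from Patterson's work on limit sets [10].

For the converse direction, [5], [6], and [8] all bound the total capital at each length and then sum over lengths. Our proof of part 2 instead bounds a partial sum by a constant plus a fraction of itself. It is a weighted version of a well-known proof that $\sum n^{-t}$ converges for $t>1$ (see Cohen and Knight [4]), which is the case $s=1$, $d\equiv1$.

## 4 Zeta-Dimension and Pointwise Arithmetic

Direct comparison of series also handles the sets $A+B=\{a+b\mid a\in A,\ b\in B\}$ and $A*B=\{ab\mid a\in A,\ b\in B\}$.

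**Theorem 4.1** (Doty, Gu, Lutz, Mayordomo, and Moser [5]; the equality is due to Staiger [12]). *All nonempty sets $A,B\subseteq\mathbb Z^+$ satisfy*

$$\mathrm{Dim}_\zeta(A*B)=\max\{\mathrm{Dim}_\zeta(A),\mathrm{Dim}_\zeta(B)\}\le\mathrm{Dim}_\zeta(A+B)\le\mathrm{Dim}_\zeta(A)+\mathrm{Dim}_\zeta(B).$$

*Moreover, whenever $\alpha,\beta,\gamma\in[0,1]$ and $\max\{\alpha,\beta\}\le\gamma\le\alpha+\beta$, there are nonempty $A,B\subseteq\mathbb Z^+$ such that $A$, $B$, and $A+B$ have zeta-dimensions $\alpha$, $\beta$, and $\gamma$, respectively.*

Our examples borrow from [5] the idea of adding an interval to an arithmetic progression. The construction there is stated for $\alpha<\beta$, and it separates its blocks by a tower of exponentials. Ours places one block of each set at every power of $2$ and covers all admissible triples at once.

## A Appendix – Zeta-Dimension and Gales

*Proof of Theorem 3.2.* 1. The values of $d$ are finite because $A_w\subseteq A$. Since $A_w$ is the disjoint union of $A_{w0}$ and $A_{w1}$,

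$$d(w0)+d(w1)=2^{s(|w|+1)}\zeta_{A_w}(s)=2^s\,d(w).$$

Each $n\in A$ belongs to $A_{\langle n\rangle}$, so $d(\langle n\rangle)\ge2^{s|\langle n\rangle|}\,n^{-s}\ge1$.

2. Let $S_N=\sum_{n=1}^N d(\langle n\rangle)\,n^{-t}$. Every integer from $2$ to $N$ has the form $2n$ or $2n+1$ with $1\le n\le N$, so

$$S_N\le d(\langle1\rangle)+\sum_{n=1}^N\frac{d(\langle n\rangle0)+d(\langle n\rangle1)}{(2n)^t}\le d(\langle1\rangle)+2^{s-t}S_N.$$

As $t>s$, this gives $S_N\le d(\langle1\rangle)/(1-2^{s-t})$. Since $d(\langle n\rangle)\ge1$ for $n\in A$, we have $\zeta_A(t)\le\sup_N S_N$, and (3.3) follows. ∎

*Proof of Theorem 3.1.* By part 1, a successful $s$-gale exists for every $s>\mathrm{Dim}_\zeta(A)$. By part 2, no successful $s$-supergale, and hence no successful $s$-gale, exists for $s<\mathrm{Dim}_\zeta(A)$. ∎

## B Appendix – Zeta-Dimension and Pointwise Arithmetic

*Proof of Theorem 4.1.* Fix $b\in B$. The maps $a\mapsto ab$ and $a\mapsto a+b$ are injective and bounded above by $2ba$. Hence $\zeta_{A*B}(s)$ and $\zeta_{A+B}(s)$ are both at least $(2b)^{-s}\zeta_A(s)$. By symmetry in $A$ and $B$, both $A*B$ and $A+B$ have zeta-dimension at least $\max\{\mathrm{Dim}_\zeta(A),\mathrm{Dim}_\zeta(B)\}$.

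For the upper bounds, sum $(ab)^{-s}=a^{-s}b^{-s}$ and $(a+b)^{-(s+t)}\le a^{-s}b^{-t}$ over all $(a,b)\in A\times B$ to get

$$\zeta_{A*B}(s)\le\zeta_A(s)\,\zeta_B(s),\qquad \zeta_{A+B}(s+t)\le\zeta_A(s)\,\zeta_B(t).$$

This proves the first assertion. For the second, we use the following.

**Claim.** *Let $\theta\ge0$ and $X=\bigcup_{k\ge1}X_k$, where each $X_k$ is a set of integers in $[2^k,5\cdot2^k]$ with $2^{\theta k}\le|X_k|\le8k\,2^{\theta k}$. Then $\mathrm{Dim}_\zeta(X)=\theta$.*

Indeed,

$$\sup_{k\ge1}\,5^{-s}2^{(\theta-s)k}\le\zeta_X(s)\le\sum_{k\ge1}8k\,2^{(\theta-s)k}.$$

The left side is infinite for $s<\theta$, and the right side is finite for $s>\theta$.

Now let $\alpha,\beta,\gamma$ be as in the theorem. For $k\ge1$, put $q_k=\lceil2^{(\gamma-\beta)k}\rceil$ and

$$A_k=\{2^k+i\mid i\in\mathbb N,\ i<2^{\alpha k}\},\qquad B_k=\{2^k+jq_k\mid j\in\mathbb N,\ j<2^{\beta k}\}.$$

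Let $A=\bigcup_kA_k$ and $B=\bigcup_kB_k$. Since $\alpha\le\gamma$ and $\beta\le\gamma$, the offsets in these blocks satisfy

$$i<2^{\gamma k},\qquad jq_k<2\cdot2^{\gamma k}.\tag{B.1}$$

We have $|A_k|=\lceil2^{\alpha k}\rceil$, $|B_k|=\lceil2^{\beta k}\rceil$, and $\gamma\le1$, so the claim gives $\mathrm{Dim}_\zeta(A)=\alpha$ and $\mathrm{Dim}_\zeta(B)=\beta$.

Write $A+B=\bigcup_kC_k$, where $C_k$ is the union of the $2k-1$ sets $A_l+B_m$ with $\max\{l,m\}=k$. By (B.1), each of these sets lies in $2^l+2^m+[0,3\cdot2^{\gamma k})$ and thus has at most $4\cdot2^{\gamma k}$ elements. Hence

$$C_k\subseteq[2^k,5\cdot2^k],\qquad |C_k|\le8k\,2^{\gamma k}.$$

Finally, $\gamma-\beta\le\alpha$ implies $q_k\le|A_k|$. The set $A_k+B_k\subseteq C_k$ therefore contains the distinct integers $2^{k+1}+i+jq_k$ with $0\le i<q_k$ and $0\le j<|B_k|$. So $|C_k|\ge q_k|B_k|\ge2^{\gamma k}$, and the claim gives $\mathrm{Dim}_\zeta(A+B)=\gamma$. ∎
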